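# THE BACKTRACKING FACTOR AND MESH DEPENDENCE IN FEASIBLE SQP FOR DISCRETIZED SIP

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The feasible SQP algorithm of Lawrence and Tits solves a discretized semi-infinite program using only a few constraints per iteration, one of which comes from the last rejected point of the line search. We show that its iteration count on fine meshes is governed by the backtracking factor $\beta$. We assume a convex objective, affine constraints, a nondegenerate solution with $r<n$ interior contact points, and selection of most violated constraints. The exponents below are for the quadratic tilting rule.

Start at a generic point near the solution at which all $r$ contacts are active, with objective error $\Delta$, and let each contact receive a new constraint from the rejected point. On all sufficiently fine meshes, removing a fixed small fraction of the error takes $\Theta(\log(1/\Delta))$ iterations if $\beta<2/3$, $\Theta(\Delta^{-1/2})$ if $\beta=2/3$, and $\Theta(\Delta^{-1})$ if $\beta>2/3$. If only one constraint is added, as in the original rule, the lower bound $\Delta^{-1}$ holds whenever $\beta>2/(2+\sqrt r)$. For two variables and a uniform mesh of $q$ intervals, reaching accuracy $O(q^{-2})$ from near the solution takes $O(\log^2q)$ iterations if $\beta<1/2$, and $\Theta(q^{2/3})$ iterations from an open set of starting points if $\beta>2/3$.

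## 1 INTRODUCTION

Our subject is the semi-infinite program

$$\text{minimize } f(x)\quad\text{subject to}\quad \phi(x,\xi)=\langle g(\xi),x\rangle-b(\xi)\le0,\quad\forall\xi\in Y,\tag{SI}$$

where $f:\mathbb R^n\to\mathbb R$ is convex and $Y\subset\mathbb R^p$ is compact, typically $Y=[0,1]$. Replacing $Y$ by a finite subset $\Xi$ gives the discretized problem (DSI). We write $X$ for its feasible set and $h=\max_{\xi\in Y}\operatorname{dist}(\xi,\Xi)$ for the mesh size.

Panier and Tits [6] showed that a feasible direction method for (DSI) needs only three kinds of constraints: those active at the current iterate, those binding in the previous subproblem, and one that was violated at the last rejected point of the previous line search. Zhou and Tits [12] brought this rule into an SQP method for minimax problems. Lawrence and Tits [3] combined it with the feasible SQP method of [7] and, for fixed $\Xi$, proved global and two-step superlinear convergence.

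That rate takes effect once the active set of (DSI) has been identified, and the theory does not say how long this takes. The tables in [3] suggest that the question matters. On the problems `cw_5` and `sch_3`, going from 101 to 501 mesh points raises the iteration count from 13 to 47 and from 14 to 48. The method using all constraints needs at most 6 iterations on either problem. *How many iterations does constraint selection cost on a fine mesh?*

We know of no earlier answer for this rule. Still [11] estimates the distance between the solutions of (SI) and (DSI). Polak and He [9] design refinement schedules that preserve the rate of an underlying algorithm. Seidel and Küfer [10] obtain quadratic convergence for an adaptive discretization method that does not keep its iterates feasible. Lin and Zhang [4] prove linear convergence of a proximal bundle method under piecewise smoothness and quadratic growth, but its cuts do not come from a line search for feasibility. Papadopoulos and Hintermüller [8] explain mesh dependence in primal-dual active set methods by a different mechanism.

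The answer depends on the backtracking factor $\beta$, which is arbitrary in the theory of [3]. To see why, describe the region above the parabola $v=u^2$ by its tangent lines. Suppose a point moves a horizontal distance $\sigma$, parallel to the tangent whose point of tangency lies a distance $a$ ahead of it. Its height above the parabola then changes by $2a\sigma-\sigma^2$. The most violated constraint at the last rejected point is the tangent with

$$a=\kappa\sigma,\qquad \kappa=\frac{1-\beta}{\beta}.$$

Steps of equal length therefore change the height by $(2\kappa-1)\sigma^2$. If $\beta<2/3$, the iterates gain room and the steps can grow. If $\beta>2/3$, the iterates are pressed against the boundary, and the step is limited by the small inward tilt of the SQP direction. A finer line search thus makes the method slower.

We turn this picture into the following results, for nondegenerate solutions with $r<n$ interior contact points.

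- Theorem 1 determines, for every $\beta$, $n$ and $r$, the order of the number of iterations needed to remove a fixed fraction of the error from a regular boundary point. It assumes a fine mesh and one new constraint per contact point.
- Theorem 2 shows that no value of $\beta$ suits all problems if a single constraint is added. The value $\beta=1/2$ used in [3] is then in the slow regime whenever $r\ge5$.
- Theorem 3 bounds the total iteration count on fine meshes when there is one contact point and the boundary is positively curved. The worst case is polylogarithmic in the accuracy if and only if $\beta<2/3$.
- Theorems 4 and 5 treat two variables. They show that slow convergence persists on an open set of starting points, and they count iterations down to the order of the discretization error.

We analyze the algorithm stated in Section 2 of [3]. The code used for its tables treats affine constraints specially, so we do not claim to explain those particular numbers.

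Section 2 states the algorithm. Section 3 analyzes a single reduction of the error, and Section 4 derives total counts. Section 5 lists what remains open. Three longer proofs are in the appendix.

## 2 ALGORITHM

Assumptions 1–4 hold throughout.

**Assumption 1:** The function $f$ is convex and $C^2$. The functions $g$ and $b$ are continuous on $Y$ and $C^3$ in its interior.

**Assumption 2:** The point $x^*$ is feasible for (SI). Its active indices, or *contact points*, are $\xi_1^*,\dots,\xi_r^*\in\operatorname{int}Y$, with $1\le r<n$. Each $\nabla^2_{\xi\xi}\phi(x^*,\xi_j^*)$ is negative definite, the vectors $g(\xi_j^*)$ are linearly independent, and $\nabla f(x^*)+\sum_j\lambda_j^*g(\xi_j^*)=0$ with all $\lambda_j^*>0$.

We use the standard local reduction [1]. By the implicit function theorem there are disjoint closed balls $Y_j$ about $\xi_j^*$ and a small closed ball $U$ about $x^*$ with the following properties. For $x\in U$, the function $\phi(x,\cdot)$ is strongly concave on $Y_j$, with interior maximizer $\xi_j(x)$, and is bounded above by a negative constant outside $\bigcup_jY_j$. The function $\Phi_j(x)=\phi(x,\xi_j(x))$ is convex and $C^3$, and $\nabla\Phi_j(x)=g(\xi_j(x))$. Define

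$$D_j=-\Phi_j,\qquad S_j=\tfrac12\nabla^2\Phi_j,\qquad L=f+\sum_j\lambda_j^*\Phi_j,\qquad T=\{d\mid\langle g(\xi_j^*),d\rangle=0\ \ \forall j\}.$$

**Assumption 3:** The matrix $\nabla^2L(x^*)$ is positive definite on $T$, and no $S_j(x^*)$ vanishes on $T$.

For example, take $Y=[0,1]$, any $r<n$ distinct interior points $\xi_j^*$, and

$$g(\xi)=-(1,\xi,\dots,\xi^{n-1}),\qquad b(\xi)=\prod_j(\xi-\xi_j^*)^2,\qquad f(x)=\tfrac12\|x\|^2-\sum_j\langle g(\xi_j^*),x\rangle.$$

Then Assumptions 1–3 hold with $x^*=0$.

A *$j$-cut at $z\in U$* is a maximizer $\xi$ of $\phi(z,\cdot)$ over $\Xi\cap Y_j$. For small $h$, strong concavity gives $\|\xi-\xi_j(z)\|=O(h)$. Hence, for $x\in U$,

$$g(\xi)=\nabla\Phi_j(z)+O(h),\qquad 0\le\Phi_j(x)-\phi(x,\xi)\le C(\|x-z\|+h)^2.\tag{1}$$

An index that is active at a point of $X\cap U$, or most violated at a point of $U\setminus X$, is a cut at that point.

The following is algorithm FSQP-MC of [3], with the tilting function suggested there. Where [3] allows any violated index, we take a most violated one.

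**Algorithm FSQP-MC**

*Parameters.* $\alpha\in(0,\frac12)$, $\beta\in(0,1)$, $\delta\in(0,1)$, $\nu\ge2$.

*Data.* $x_0\in X$, $H_0=H_0^T>0$, and $\Xi_0\subseteq\Xi$ containing the indices active at $x_0$.

*Step 1 - Search direction.* Let $d_k^0$ and $(d_k^1,\gamma_k)$ solve

$$\min\ \tfrac12\langle d,H_kd\rangle+\langle\nabla f(x_k),d\rangle\quad\text{s.t.}\quad\phi(x_k+d,\xi)\le0,\ \ \xi\in\Xi_k,\tag{$QP^0$}$$

$$\min\ \tfrac12\|d\|^2+\gamma\quad\text{s.t.}\quad\langle\nabla f(x_k),d\rangle\le\gamma,\quad\phi(x_k+d,\xi)\le\gamma,\ \ \xi\in\Xi_k.\tag{$QP^1$}$$

Stop if $d_k^0=0$. Otherwise set $\rho_k=\min\{1,\|d_k^0\|^\nu\}$ and $d_k=(1-\rho_k)d_k^0+\rho_kd_k^1$.

*Step 2 - Line search.* Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with $x_k+td_k\in X$ and $f(x_k+td_k)\le f(x_k)+\alpha t\langle\nabla f(x_k),d_k\rangle$. Set

$$s_k=t_kd_k,\qquad x_{k+1}=x_k+s_k,\qquad y_k=x_k+s_k/\beta=x_{k+1}+\kappa s_k.$$

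Call the iteration *blocked* if $t_k<1$ and $y_k\notin X$. In that case let $\bar\xi_k$ maximize $\phi(y_k,\cdot)$ over $\Xi$.

*Step 3 - Updates.* Form $\Xi_{k+1}$ from the indices active at $x_{k+1}$, the *binding* indices (those with a positive multiplier in either QP), and, if the iteration is blocked, $\bar\xi_k$. If the iteration is blocked, $t_k\le\delta$ and $\bar\xi_k\notin\Xi_k$, set $H_{k+1}=H_k$. Otherwise choose any symmetric $H_{k+1}>0$.

We call this update of $\Xi_k$ **Rule A**. Under **Rule B**, a blocked iteration adds one $j$-cut at $y_k$ for every $j$, with $\bar\xi_k$ among them. The two rules coincide when $r=1$.

Under either rule we also allow $\Xi_{k+1}$ to contain any cuts at $x_{k+1}$ and any indices outside $\bigcup_jY_j$. This covers the heuristic in [3] of including the left local maximizers at the current iterate. For $Y=[0,1]$, Rule B can be implemented by including the left local maximizers at $y_k$. If the QP multipliers are not unique, any choice is allowed.

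**Assumption 4:** The eigenvalues of all $H_k$ lie in a fixed compact subset of $(0,\infty)$.

## 3 CONVERGENCE ANALYSIS

Let $\Delta(x)=f(x)-f(x^*)$ and fix a small $\eta>0$. A *stage* begins at an iterate, renumbered $x_0$, with $\Delta(x_0)=\theta^2>0$. Its length $K$ is the first index with

$$\Delta(x_K)\le(1-\eta)\theta^2.$$

Iterations $k\le K-2$ are called *inner*. We put $\tau=\theta^\nu$ and consider only stages with $\theta\le\eta^2$ and $h\le\eta\theta$. The mesh is *fine* for the stage if $h\le\eta\tau\theta$.

The letters $c,C$ and the symbol $O(\cdot)$ stand for positive constants that may change from line to line. They depend on the problem, the parameters, the bounds in Assumption 4, and the number $\omega$ of Section 3.2. They do not depend on $\eta$, $\theta$, $k$ or $\Xi$. Numbered constants keep their values. **Every statement is asserted for all sufficiently small $\eta$.** The symbols $\lesssim,\gtrsim,\asymp$ hide constants that may also depend on $\eta$.

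### 3.1 Estimates for a General Stage

**Lemma 1** *If $x\in X$ and $\Delta(x)\le\theta^2$, then $\|x-x^*\|\le C\theta$ and $-C_0h^2\le D_j(x)\le C\theta^2$ for all $j$.*

**Proof:** First let $x\in U$. The lower bound on $D_j$ follows from (1) with $z=x$. By Assumptions 2 and 3,

$$L(x)-L(x^*)\ge c\|x-x^*\|^2-C\operatorname{dist}(x-x^*,T)^2,$$

$$\operatorname{dist}(x-x^*,T)\le C\sum_j|D_j(x)|+C\|x-x^*\|^2.$$

With $U$ chosen small enough, it follows that

$$\Delta(x)=L(x)-L(x^*)+\sum_j\lambda_j^*D_j(x)\ge c\|x-x^*\|^2+c\sum_j|D_j(x)|-Ch^2.$$

This proves the claim in $U$. The set $\{x\in X\mid\Delta(x)\le\theta^2\}$ is convex, contains $x^*$, and misses the boundary of $U$. It therefore lies in $U$. □

Call iteration $k<K$ *covered* if, for every $j$, the set $\Xi_k$ contains a $j$-cut $\xi^j$ at a point within $C\eta\theta$ of $x_k$.

**Lemma 2** *Let $k<K$.*

*(i) We have $-\langle\nabla f(x_k),d_k^0\rangle\ge c(\theta^2+\|d_k^0\|^2)$ and $-\langle\nabla f(x_k),d_k^1\rangle\ge-\gamma_k\ge c(\theta^2+\|d_k^1\|^2)$.*

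*(ii) Summed over the inner iterations, $\sum t_k\le C\eta$ and $\sum\|s_k\|\le C\eta\theta$. Every inner iteration is blocked and leaves $H_k$ unchanged.*

*(iii) If $k$ is covered and $d\in\{d_k^0,d_k^1\}$, then $\|d\|\le C\theta$, and $\langle\nabla f(x_k),d\rangle$ and all $\langle\nabla\Phi_j(x_k),d\rangle$ are $O(\theta^2)$. In particular $\rho_k\le C\tau$ and $d_k=d_k^0+O(\tau\theta)$. If also $D_j(x_k)\le C\eta\theta^2$ for all $j$, then $\|d_k^0\|\ge c\theta$.*

**Proof:** (i) Linear independence gives a point $\hat x$ with $\max_Y\phi(\hat x,\cdot)<0$. For a small constant $\mu$, the point $z=x^*+\mu\theta^2(\hat x-x^*)$ satisfies $\phi(z,\cdot)\le-c\theta^2$ and $f(z)\le f(x_k)-c\theta^2$. Test both QPs with $d=\mu'(z-x_k)$, where $\mu'$ is another small constant. By convexity and Lemma 1, both optimal values are at most $-c\theta^2$, which gives (i). In particular $d_k$ is a descent direction that points strictly inward at active constraints, so the line search is finite.

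(ii) By (i), $d_k$ is bounded and $-\langle\nabla f(x_k),d_k\rangle\ge c(\theta^2+\|d_k\|^2)$. Hence the descent test in Step 2 holds for all $t\le c$. Summing the accepted descent tests over the inner iterations gives

$$\sum t_k(\theta^2+\|d_k\|^2)\le C\eta\theta^2,$$

and both bounds follow. For inner $k$, the point $y_k$ thus passes the descent test, so it was rejected for infeasibility. The constraints in $\Xi_k$ hold on the whole segment $[x_k,x_k+d_k]$, so $\bar\xi_k\notin\Xi_k$. Since $t_k\le C\eta\le\delta$, the matrix is unchanged.

(iii) We have $\nabla f(x_k)+\sum_j\lambda_j^*g(\xi^j)=O(\theta)$. By the QP constraints and (1),

$$\langle g(\xi^j),d\rangle\le-\phi(x_k,\xi^j)\le D_j(x_k)+C\eta^2\theta^2.$$

Therefore

$$\begin{aligned}c(\theta^2+\|d\|^2)\le-\langle\nabla f(x_k),d\rangle&\le\sum_j\lambda_j^*\langle g(\xi^j),d\rangle+C\theta\|d\|\\&\le\sum_j\lambda_j^*D_j(x_k)+C\eta^2\theta^2+C\theta\|d\|.\end{aligned}$$

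With Lemma 1, this gives both bounds on $\|d\|$ and the bound on $\langle\nabla f(x_k),d\rangle$. Each $\langle g(\xi^j),d\rangle$ is at most $C\theta^2$, and a fixed positive combination of these numbers is at least $-C\theta^2$. Hence each is $O(\theta^2)$. Finally, $\nabla\Phi_j(x_k)=g(\xi^j)+O(\theta)$. □

Parts (i) and (ii) hold for any working sets that contain the active indices. If $\Xi_k=\Xi$, no iteration is blocked, so every stage has length 1. Long stages are thus caused entirely by constraint selection.

Write $w_{j,k}=\langle d_k,S_j(x_k)d_k\rangle$. The next lemma is the general form of the parabola computation.

**Lemma 3** *Let $k$ be covered, with $\|d_k^0\|\ge c\theta$. Let $\xi\in\Xi_k$ be a $j$-cut at $z=x_k+u$, where $\|u\|\le C\eta\theta$. For $t\in[0,1]$,*

$$\begin{aligned}D_j(x_k+td_k)={}&D_j(x_k)-t\langle\nabla\Phi_j(z),d_k\rangle+2t\langle u,S_j(x_k)d_k\rangle-t^2w_{j,k}\\&+O\big(t\theta(\|u\|^2+t^2\theta^2)\big).\end{aligned}\tag{2}$$

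*Moreover $\langle\nabla\Phi_j(z),d_k\rangle=\langle g(\xi),d_k\rangle+O(h\theta)$, and*

$$-\langle g(\xi),d_k\rangle\ge c\tau\theta^2-D_j(x_k)-C(\|u\|+h)^2,\tag{3}$$

$$-\langle g(\xi),d_k\rangle\le C\tau\theta^2\quad\text{if $\xi$ is binding in }QP^0.\tag{4}$$

**Proof:** For (2), take the inner product of

$$\nabla\Phi_j(x_k+t'd_k)=\nabla\Phi_j(z)+2S_j(x_k)(t'd_k-u)+O(\|u\|^2+t'^2\theta^2)$$

with $d_k$ and integrate over $t'\in[0,t]$. The QP constraints give $-\langle g(\xi),d_k\rangle\ge\phi(x_k,\xi)-\rho_k\gamma_k$. This implies (3), by (1) and Lemma 2(i). If $\xi$ is binding in $QP^0$, then $-\langle g(\xi),d_k^0\rangle=\phi(x_k,\xi)\le0$. Since $\rho_k\langle g(\xi),d_k^1\rangle=O(\tau\theta^2)$, we obtain (4). □

Under Rule B, for $1\le k<K$, the set $\Xi_k$ contains cuts at $y_{k-1}=x_k+\kappa s_{k-1}$, so $k$ is covered. Put $e_k=\|d_k-d_{k-1}\|/\theta$. Call an inner iteration $k\ge1$ *steady* if

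$$e_k\le C\eta\qquad\text{and}\qquad w_{j,k}\ge c\theta^2\ \text{ for all }j,$$

with the constants supplied by Lemma 5 or Lemma 7 below. A *run* is a set of consecutive steady iterations.

**Lemma 4** *Assume Rule B and a fine mesh. Then $t_k\ge c\tau$ at every steady iteration. If $\beta<2/3$, every run has length at most $C\log(1/\tau)$.*

**Proof:** Apply (2) and (3) with $u=\kappa t_{k-1}d_{k-1}$. The mesh errors are $O(t\eta\tau\theta^2)$ and are absorbed by the first term of (3). For some constant $c_1>0$ we obtain

$$D_j(x_k+td_k)\ge(1-t)D_j(x_k)+t\,w_{j,k}\big(c_1\tau+B_k(t)\big),$$

where

$$B_k(t)=3c_1\tau+2\kappa t_{k-1}-t-C\big(e_kt_{k-1}+t_{k-1}^2+t^2\big).$$

Since $D_j(x_k)\ge-C_0\eta^2\tau^2\theta^2$, it follows that

$$D_j(x_k+td_k)\ge(1-t)D_j(x_k)_++t\,w_{j,k}B_k(t),\qquad \beta c_1\tau\le t\le1.\tag{5}$$

Suppose $t=O(\eta)$ is a power of $\beta$ in this range, and the right side of (5) is nonnegative for every $j$. Then $t$ passes both tests in Step 2, so $t_k\ge t$.

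Because $e_k$ and $t_{k-1}$ are $O(\eta)$, the power of $\beta$ in $(\beta c_1\tau,c_1\tau]$ has $B_k(t)>0$. Hence $t_k\ge\beta c_1\tau$.

Now let $\beta<2/3$, so that $2\kappa>1$. If $k-1$ and $k$ are steady, then $B_k(t_{k-1})\ge ct_{k-1}$. Thus the step size never decreases within a run. Suppose a value $t$ is repeated $P$ times. By (5) and $\sum t_k\le C\eta$, every $D_j$ is then at least $cPt^2\theta^2$. Also $B_k(t/\beta)\ge-Ct$. Once $P$ exceeds a constant, (5) shows that $t/\beta$ is acceptable. Each power of $\beta$ in $[\beta c_1\tau,1]$ therefore occurs a bounded number of times in the run. □

### 3.2 Stages That Begin Near the Boundary

For $\zeta\le\eta^2$, a stage has a *$\zeta$-start* if, for every $j$:

- $D_j(x_0)\le\zeta^2\theta^2$;
- $\Xi_0\cap Y_j$ is a nonempty set of $j$-cuts at points within $\zeta\theta$ of $x_0$.

A *boundary start* is a $\sqrt\tau$-start whose cuts are taken at $x_0$ itself.

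Let $\bar d$ be the tangential SQP direction at $x_0$, defined by

$$H_0\bar d+\nabla f(x_0)+\sum_j\bar\lambda_j\nabla\Phi_j(x_0)=0,\qquad\langle\nabla\Phi_j(x_0),\bar d\rangle=0\quad\forall j.\tag{6}$$

Fix $\omega>0$. The start is *regular* if $\bar w_j=\langle\bar d,S_j(x_0)\bar d\rangle\ge\omega\|\bar d\|^2$ for every $j$. This says that every contact point moves when $x$ moves along $\bar d$.

Regularity is generic. On the manifold $\{\Phi_1=\dots=\Phi_r=0\}$, write $x_0=x^*+u+O(\|u\|^2)$ with $u\in T$. Then $\bar d=-Au+o(\|u\|)$, where $A=(H_0|_T)^{-1}\nabla^2L(x^*)|_T$ is invertible. By Assumption 3, every direction of approach outside $r$ proper subspaces of $T$ gives regular starts near $x^*$, for some $\omega>0$.

**Lemma 5** *After a regular $\zeta$-start, under either rule, every $k<K$ is covered and every $Y_j$ contains an index binding in $QP^0$. Moreover,*

$$c\theta\le\|\bar d\|\le C\theta,\qquad d_k^0,\ d_k=\bar d+O(\eta\theta),\qquad w_{j,k}=(1+O(\eta))\bar w_j.$$

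*Thus all inner iterations $k\ge1$ are steady. If $K<\infty$, then*

$$c\eta\le\sum_{k<K}t_k\le2.\tag{7}$$

**Proof:** By Lemma 2(ii), $H_k=H_0$, and every index in $\Xi_k\cap Y_j$ is a cut at a point within $C\eta\theta$ of $x_0$. Suppose $k$ is covered, as $k=0$ is. Then $x_k+d_k^0\in U$, so only indices in $\bigcup_jY_j$ can be binding in $QP^0$.

Let $\Lambda_j$ be the sum of the multipliers over $Y_j$. Stationarity gives

$$\sum_j(\Lambda_j-\lambda_j^*)g(\xi_j^*)=O\Big(\theta\big(1+\sum_j\Lambda_j\big)\Big),$$

so $\Lambda_j=\lambda_j^*+O(\theta)>0$. Each $Y_j$ therefore contains a binding index. These indices are retained, so all $k<K$ are covered by induction.

The pair $(d_k^0,\Lambda)$ satisfies the uniformly nonsingular system (6) with residual $O(\eta\theta)$. Hence $d_k^0=\bar d+O(\eta\theta)$. Lemma 2(iii) at $k=0$ gives the bounds on $\|\bar d\|$, and regularity gives the estimate of $w_{j,k}$.

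The upper bound in (7) follows from Lemma 2(ii). For the lower bound, convexity gives $\eta\theta^2\le f(x_0)-f(x_K)\le C\theta^2\sum_{k<K}t_k$. □

The lower bounds rest on an energy that adds, to the room $D_j$, a term measuring how far ahead the available cuts lie. Fix $j$ and omit it from the new symbols. Put $\sigma_k=t_k\sqrt{w_{j,k}}$. Let $\chi_k=1$ if iteration $k$ adds a $j$-cut at $y_k$ under Rule A or B, and $\chi_k=0$ otherwise. With a constant $C_1$ chosen below, define

$$a_0=C_1\zeta\theta,\qquad a_{k+1}=\max\big\{(a_k-\tfrac23\sigma_k)_+,\ \chi_k\kappa\sigma_k(1+C_1\sigma_k)\big\},$$

$$E_k=D_j(x_k)+C_0h^2+2a_k^2\ \ge\ 2a_k^2.$$

**Lemma 6** *After a regular $\zeta$-start on a fine mesh, under either rule, for all $k<K$,*

$$E_{k+1}\le E_k-\big(\tfrac12-2\chi_k\kappa^2\big)\sigma_k^2-\tfrac23\sigma_k(a_k-\sigma_k)_++C\tau\theta\sigma_k+C\sigma_k^3,\tag{8}$$

$$\sigma_k\le C\big(\sqrt{E_k}+\tau\theta\big).\tag{9}$$

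**Proof:** By Lemma 5, the quantities $\sigma_k$, $\|s_k\|$ and $t_k\theta$ agree up to constant factors. Take an index in $Y_j$ that is binding in $QP^0$ at iteration $k$. It entered some $\Xi_i$, $i\le k$, as a cut at $z=x_i+v$, where one of the following holds:

- $v=0$;
- $v=\kappa s_{i-1}$ and $\chi_{i-1}=1$;
- $i=0$ and $\|v\|\le\zeta\theta$.

Put $S=S_j(x_k)$, $R=\sum_{l=i}^{k-1}\sigma_l$ and $u=z-x_k=v-\sum_{l=i}^{k-1}s_l$. Lemma 5 gives $\langle s_l,Ss_k\rangle\ge(1-C\eta)\sigma_l\sigma_k$. By the Cauchy–Schwarz inequality and $R=O(\eta\theta)$,

$$2\langle u,Ss_k\rangle+Ct_k\theta\|u\|^2\le2\sigma_k\Big(\langle v,Sv\rangle^{1/2}+C\|v\|^2-(1-C\eta)R\Big).$$

In the second case, Lipschitz continuity of $S_j$ gives $\langle v,Sv\rangle^{1/2}\le\kappa\sigma_{i-1}(1+C\sigma_{i-1}+CR)$. Hence, for $C_1$ large enough, in all three cases

$$\langle v,Sv\rangle^{1/2}+C\|v\|^2\le a_i+C\theta R.$$

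The expression in large parentheses is therefore at most $a_i-\frac23R\le a_k$. Now (2) and (4) give

$$D_j(x_{k+1})\le D_j(x_k)+2a_k\sigma_k-\sigma_k^2+C\tau\theta\sigma_k+C\sigma_k^3.\tag{10}$$

The left side is at least $-C_0h^2$, and $\sigma_k=O(\theta)$. This yields (9).

For $a,\sigma\ge0$ we have

$$2(a-\tfrac23\sigma)_+^2\le2a^2-2a\sigma+\tfrac12\sigma^2-\tfrac23\sigma(a-\sigma)_+,$$

as is checked separately for $a\le\frac23\sigma$ and $a\ge\frac23\sigma$. Bound $a_{k+1}^2$ by the sum of the squares of the two terms that define it. Adding the resulting bound on $2a_{k+1}^2$ to (10) proves (8). □

The upper bound at the threshold is proved in the appendix.

**Proposition 1** *Let $\beta=2/3$. Under Rule B, after a regular boundary start on a fine mesh, $K\le C\tau^{-1/2}$.*

**Theorem 1** *Consider a stage with a regular boundary start, $\Delta(x_0)=\theta^2\le\eta^4$ and $h\le\eta\theta^{\nu+1}$. Under Rule B, and hence under Rule A when $r=1$,*

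$$K\asymp\begin{cases}\log(1/\theta),&\beta<2/3,\\ \theta^{-\nu/2},&\beta=2/3,\\ \theta^{-\nu},&\beta>2/3.\end{cases}$$

*The lower bounds also hold under Rule A for every $r$.*

**Proof:** The upper bounds follow from Lemmas 2(ii), 4 and 5 and Proposition 1. For the lower bounds assume $K<\infty$, fix any $j$, and note that $E_0\le C\tau\theta^2$.

If $\beta>2/3$, then $2\kappa^2<\frac12$. Sum (8), absorb the cubic term, and use (7). This gives $\sum_{k<K}t_k^2\le C\tau$, and so

$$K\ge\Big(\sum_{k<K}t_k\Big)^2\Big/\sum_{k<K}t_k^2\ge c\eta^2/\tau.\tag{11}$$

For the other cases put $F_k=E_k+\tau\theta^2$. By (9), $\sigma_k^2\le CF_k$.

If $\beta=2/3$, then (8) gives $F_{k+1}\le(1+Ct_k)F_k$. By (7), $F_k\le C\tau\theta^2$. Hence $t_k\le C\sqrt\tau$ and $K\ge c\eta/\sqrt\tau$.

If $\beta<2/3$, then (8) gives $F_{k+1}\le CF_k$. Hence $t_k\le C^{k+1}\sqrt\tau$, and (7) yields $K\gtrsim\log(1/\tau)$. □

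Under Rule A, all $r$ contact points lose energy at each step, but only one is replenished.

**Theorem 2** *Consider a stage as in Theorem 1, under Rule A. If $\beta>2/(2+\sqrt r)$, then $K\gtrsim\theta^{-\nu}$.*

**Proof:** Divide the energy of contact $j$ by $\bar w_j$, and let $\mathcal E_k$ be the sum over $j$. At each iteration, $\chi_k=1$ for at most one $j$. By (8) and Lemma 5,

$$\mathcal E_{k+1}\le\mathcal E_k-\big(\tfrac r2-2\kappa^2-C\eta\big)t_k^2+C\tau t_k.$$

The hypothesis on $\beta$ says that $4\kappa^2<r$. Since $\mathcal E_0\le C\tau$, we get $\sum t_k^2\le C\tau$, and (11) applies. □

In the example of Section 2 with $r=5$, $n=6$ and $\beta=1/2$, such a stage has length $\gtrsim\theta^{-\nu}$ under Rule A and $\asymp\log(1/\theta)$ under Rule B. Including all local maximizers at the *accepted* points does not remove this gap, since Theorem 2 allows them.

## 4 TOTAL ITERATION COUNTS

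To chain stages together we must allow arbitrary starting points and working sets. We do so under one further assumption, and drop the subscript $j$.

**Assumption 5:** We have $r=1$, and $S(x^*)$ is positive definite on $T$.

This says that the feasible set of (SI) has a smooth, positively curved boundary at $x^*$. It requires $p\ge n-1$, and it follows from Assumptions 2 and 3 when $n=2$. Under it, all starts are regular for a fixed $\omega$.

**Lemma 7** *Under Assumption 5, all but at most $C/\eta^2$ inner iterations of any stage are steady.*

**Proof:** Let $k\ge1$ be inner, hence covered. Since $y_k$ is infeasible, $0>D(y_k)=D(x_k)+O(t_k\theta^2)$. Lemma 2(iii) now gives $\|d_k\|\ge c\theta$ and $\operatorname{dist}(d_k,T)=O(\theta^2)$. By Assumption 5, $w_k\ge c\theta^2$.

It remains to count the large changes of direction. We adapt the standard null-step estimate for bundle methods; see [2] and [4, Lemma 4.1]. Let $-v_k$ be the optimal value of $QP^0$, so that $0\le v_k\le C\theta^2$. Let $\lambda_\xi$ be its multipliers, and write $H=H_0$ and $d=d_{k+1}^0$. The binding constraints are retained, so

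$$-v_{k+1}\ge\tfrac12\langle d,Hd\rangle+\langle\nabla f(x_{k+1}),d\rangle+\sum_\xi\lambda_\xi\phi(x_{k+1}+d,\xi).$$

By the optimality conditions at iteration $k$, the sum equals $-\langle\nabla f(x_k)+Hd_k^0,\ s_k+d-d_k^0\rangle$. Since $\langle\nabla f(x_k),s_k\rangle\le0$, it follows that

$$\tfrac12\langle d-d_k^0,H(d-d_k^0)\rangle\le v_k-v_{k+1}+C\theta\|s_k\|.$$

Summing gives $\sum\|d_{k+1}^0-d_k^0\|^2\le C\theta^2$. At most $C/\eta^2$ terms exceed $\eta^2\theta^2$. For the others, $e_{k+1}\le\eta+C\tau\le C\eta$. □

Let $N(\varepsilon)$ be the first index $k$ with $\Delta(x_k)\le\varepsilon$.

**Theorem 3** *Let Assumption 5 hold, $0<\varepsilon\le\eta^4/2$ and $h\le\eta\varepsilon^{(\nu+1)/2}$.*

*(i) From every $x_0\in X$ with $\Delta(x_0)\le\eta^4$, and every $\Xi_0$, we have $N(\varepsilon)\lesssim\varepsilon^{-\nu/2}$. If $\beta<2/3$, then $N(\varepsilon)\lesssim\log^2(1/\varepsilon)$.*

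*(ii) For some such $x_0$ and $\Xi_0$, we have $N(\varepsilon)\gtrsim\varepsilon^{-\nu/4}$ if $\beta=2/3$, and $N(\varepsilon)\gtrsim\varepsilon^{-\nu/2}$ if $\beta>2/3$.*

**Proof:** The mesh is fine for every stage with $\theta^2>\varepsilon$. By Lemmas 2(ii), 4 and 7, such a stage has length $\lesssim\theta^{-\nu}$, and length $\lesssim\log(1/\theta)$ if $\beta<2/3$. Each stage multiplies $\theta^2$ by at most $1-\eta$, so summing proves (i). For (ii), choose $x_0$ with $\Phi(x_0)=0$ and $\Delta(x_0)=\varepsilon/(1-\eta)$. Let $\Xi_0$ consist of the cuts at $x_0$, and apply Theorem 1. □

The starting point in (ii) depends on $\varepsilon$. The next proposition, proved in the appendix, shows that for $\beta>2/3$ the slow regime attracts a layer of fixed relative thickness. In the plane, the iterates then stay in that regime while the mesh remains fine.

**Proposition 2** *Let $r=1$ and $\beta>2/3$. After a regular $\eta^2$-start on a fine mesh, $K\ge c\eta/\tau$ and $\Delta(x_K)\ge\theta^2/2$. If $n=2$, the next stage also has an $\eta^2$-start.*

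Define the nonempty open set

$$\Omega=\{x\in\operatorname{int}U\mid0<D(x)<\eta^4\Delta(x)<\eta^8\},$$

which does not depend on the mesh. By a *start in $\Omega$* we mean that $x_0\in\Omega$ and $\Xi_0$ consists of the cuts at $x_0$.

**Theorem 4** *Let $n=2$ and $\beta>2/3$. From every start in $\Omega$, we have $N(\varepsilon)\asymp\varepsilon^{-\nu/2}$ whenever $0<\varepsilon<\Delta(x_0)/2$ and $h\le\eta\varepsilon^{(\nu+1)/2}$.*

**Proof:** The upper bound is in Theorem 3. By induction, Proposition 2 applies to every stage with $\theta^2>2\varepsilon$. The last such stage has $\theta^2\le4\varepsilon$ and ends with $\Delta>\varepsilon$. Its length is $\gtrsim\varepsilon^{-\nu/2}$. □

Finally we go down to accuracy of order $h^2$, the order of the discretization error in the optimal value [11]. The tilt is now too weak to start the growth of the steps, but the spacing of the mesh does so instead. The following is proved in the appendix.

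**Proposition 3** *Let $n=2$, $Y=[0,1]$ and $\Xi=\{0,1/q,\dots,1\}$, not necessarily fine. Every run has length at most $C\theta q$. If $\beta<1/2$, every run has length at most $C\log q$.*

**Theorem 5** *In the setting of Proposition 3, let $\varepsilon_q=(\eta q)^{-2}$.*

*(i) If $\beta<1/2$, then $N(\varepsilon_q)\lesssim\log^2q$ from every $x_0\in X$ with $\Delta(x_0)\le\eta^4$.*

*(ii) If $\beta>2/3$, then from every start in $\Omega$ we have $N(\varepsilon_q)\asymp q^{\nu/(\nu+1)}$ for all sufficiently large $q$.*

**Proof:** Here $h=1/(2q)$, so $h\le\eta\theta$ in every stage with $\theta^2>\varepsilon_q$. There are $\lesssim\log q$ such stages, and (i) follows from Lemma 7 and Proposition 3.

For (ii), let $\varepsilon=(2\eta q)^{-2/(\nu+1)}$. For large $q$ we have $\varepsilon>\varepsilon_q$, and Theorem 4 gives $N(\varepsilon)\asymp q^{\nu/(\nu+1)}$. Begin a new sequence of stages at $x_{N(\varepsilon)}$. By Lemma 7 and Proposition 3, each has length $\lesssim\theta q$. Their total length is therefore $\lesssim q\sqrt\varepsilon\asymp q^{\nu/(\nu+1)}$. □

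## 5 CONCLUSIONS

The constraint taken from the rejected trial point was introduced in [6] to prevent jamming. On a fine mesh it also sets the speed of the method, because it supplies a normal from a point ahead of the iterate, somewhat as in the extragradient method [5]. The steps grow geometrically exactly when that point is more than half a step ahead, provided every contact point receives such a constraint. This suggests taking $\beta<1/2$ and including the local maximizers at the rejected point.

Several cases are not settled here:

- Total iteration counts are proved only under Assumption 5, and at $\beta=2/3$ the bounds of Theorem 3 do not match.
- Theorem 5 leaves the range $1/2\le\beta\le2/3$ open.
- We do not treat nonlinear constraints, contact points on the boundary of $Y$, or other choices of the violated index.

The results are asymptotic. In particular $\eta$ must be small relative to $\delta$, and we make no claim about the size of the constants in practice.

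## REFERENCES

[1] R. Hettich and K. O. Kortanek. Semi-infinite programming: theory, methods, and applications. *SIAM Rev.*, 35:380–429, 1993.

[2] K. C. Kiwiel. *Methods of Descent for Nondifferentiable Optimization.* Springer, Berlin, 1985.

[3] C. T. Lawrence and A. L. Tits. Feasible sequential quadratic programming for finely discretized problems from SIP. In R. Reemtsen and J.-J. Rückmann, editors, *Semi-Infinite Programming*, pages 159–193. Kluwer, 1998.

[4] Z. Lin and Z. Zhang. Proximal bundle methods: global linear convergence under piecewise smoothness and universal acceleration. arXiv:2609.11480, 2026.

[5] G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody*, 12:747–756, 1976.

[6] E. R. Panier and A. L. Tits. A globally convergent algorithm with adaptively refined discretization for semi-infinite optimization problems arising in engineering design. *IEEE Trans. Automat. Control*, 34:903–908, 1989.

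[7] E. R. Panier and A. L. Tits. On combining feasibility, descent and superlinear convergence in inequality constrained optimization. *Math. Programming*, 59:261–276, 1993.

[8] I. P. A. Papadopoulos and M. Hintermüller. Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622, 2026.

[9] E. Polak and L. He. Rate-preserving discretization strategies for semi-infinite programming and optimal control. *SIAM J. Control Optim.*, 30:548–572, 1992.

[10] T. Seidel and K.-H. Küfer. An adaptive discretization method solving semi-infinite optimization problems with quadratic rate of convergence. *Optimization*, 71:2211–2239, 2022.

[11] G. Still. Discretization in semi-infinite programming: the rate of convergence. *Math. Programming*, 91:53–69, 2001.

[12] J. L. Zhou and A. L. Tits. An SQP algorithm for finely discretized continuous minimax problems and other minimax problems with many objective functions. *SIAM J. Optim.*, 6:461–487, 1996.

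## APPENDIX A: PROOFS

The first lemma shows that a cut which has been overtaken is no longer binding. After a regular start, call a vector *forward* if it has the form $m(\bar d+O(\eta\theta))$ with a scalar $m\ge c\tau$. Sums of forward vectors are forward, with the same constants.

**Lemma 8** *Consider a regular $\zeta$-start on a fine mesh, and let $k<K$. Let $\xi$ and $\xi'$ be $j$-cuts at points $y$ and $z$ within $C\eta\theta$ of $x_0$, with $y-z$ forward. If $\|d\|\le C\theta$ and $\langle\bar d,S_j(x_0)d\rangle\ge c\theta^2$, then $\phi(x_k+d,\xi')<\phi(x_k+d,\xi)$.*

**Proof:** Since $\phi(y,\xi)\ge\phi(y,\xi')$, we have by (1)

$$\begin{aligned}\phi(x_k+d,\xi)-\phi(x_k+d,\xi')&\ge\langle g(\xi)-g(\xi'),x_k+d-y\rangle\\&\ge2m\big(\langle\bar d,S_j(x_0)d\rangle-C\eta\theta^2\big)-Ch\theta.\end{aligned}$$

This is positive because $m\ge c\tau$ and $h\le\eta\tau\theta$. □

**Proof of Proposition 1.** Here $\kappa=\frac12$. Since $\Xi_0$ contains cuts at $x_0$, inequality (5) also holds for $k=0$, with $t_{-1}=0$. Thus $t_k\ge\beta c_1\tau$ for all inner $k$. For inner $k\ge1$, either $\beta t_{k-1}<\beta c_1\tau$, or (5) applies at $t=\beta t_{k-1}$, where $B_k(t)>0$. In both cases

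$$t_k\ge\tfrac23t_{k-1}.\tag{12}$$

Consequently $s_k$, $y_k-x_{k+1}$ and $y_k-y_{k-1}=\frac32s_k-\frac12s_{k-1}$ are forward. So, for $1\le k<K$, the vector $y_{k-1}-z$ is forward for every $z\in\{x_0,\dots,x_k,y_0,\dots,y_{k-2}\}$.

By Lemmas 5 and 8, the indices binding in $QP^0$ at iteration $k$ are exactly the $r$ cuts $\xi^j$ taken at $y_{k-1}$. Hence $d_k^0$ solves

$$H_0d+\nabla f(x_k)+\sum_j\lambda_jg(\xi^j)=0,\qquad\phi(x_k+d,\xi^j)=0\quad\forall j.$$

This linear system is uniformly nonsingular, so its solution is Lipschitz in $(x_k,\xi^1,\dots,\xi^r)$. For inner $k\ge2$, (12) then gives

$$\|d_k^0-d_{k-1}^0\|\le C\big(\|s_{k-1}\|+\|y_{k-1}-y_{k-2}\|+h\big)\le Ct_{k-1}\theta.$$

Since $d_k-d_k^0=O(\tau\theta)$, we obtain $e_k\le Ct_{k-1}$. There is thus a constant $c_2$ such that

$$B_k(t_{k-1})\ge3c_1\tau-Ct_{k-1}^2\ge c_1\tau\qquad\text{whenever }t_{k-1}\le c_2\sqrt\tau.$$

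The step size cannot decrease from such a value $t$. If $t$ is repeated $P$ times, then (5) makes every $D_j$ at least $cPt\tau\theta^2$. So $t/\beta$ is acceptable once $P\ge Ct/\tau$.

Together with (12), this shows that a value $t<\beta c_2\sqrt\tau$ occurs at most $Ct/\tau$ times and is never revisited. Summing over the powers of $\beta$, these values account for at most $C/\sqrt\tau$ iterations. By Lemma 2(ii), the larger values also account for at most $C/\sqrt\tau$ iterations. □

**Proof of Proposition 2.** Lemmas 4 and 5 show that $K<\infty$. Since $2\kappa^2<\frac12$, inequality (8) implies, for $k<K$,

$$E_{k+1}\le E_k-\sigma_k\big(c(\sigma_k+a_k)-C\tau\theta\big)\le E_k+C\tau^2\theta^2.\tag{13}$$

For inner $k\ge1$, apply (5) at $t=t_k/\beta$. Since $D(y_k)<0$ and $B_k(t)\ge-Ct$, we get $D(x_k)\le C\sigma_k^2$. Hence $\sqrt{E_k}\le C(\sigma_k+a_k+h)$. By (13), there is a constant $C_2$ such that, for these $k$,

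$$\sqrt{E_k}\ge C_2\tau\theta\quad\Longrightarrow\quad\sqrt{E_{k+1}}\le\sqrt{E_k}-c\sigma_k.\tag{14}$$

We have $E_0\le C\eta^4\theta^2$ and $\tau\le\eta^4$. By (13) and (14), $E_k\le C\eta^4\theta^2$ throughout the stage. By (9), every $t_k$ is at most $C\eta^2$.

Let $k_0$ be the first $k\ge1$ with $\sqrt{E_k}<C_2\tau\theta$. By (14), the step sizes of the stage before $k_0$ sum to at most $C\eta^2$. In view of (7), $k_0\le K-2$. From $k_0$ to the end of the stage, (13), (14) and (9) give

$$E_k\le C\tau^2\theta^2\quad(k_0\le k\le K),\qquad t_k\le C\tau\quad(k_0\le k<K).$$

Thus $K\ge c\eta/\tau$ by (7). Also $\Delta(x_K)\ge(1-\eta-C\tau)\theta^2\ge\theta^2/2$.

Now let $n=2$. We have $D(x_K)\le C\tau^2\theta^2\le\eta^4\Delta(x_K)$. Iteration $k=K-1$ has a step size $O(\tau)$, so it is blocked, and $\Xi_K$ contains a cut at $y_{K-1}=x_K+O(\tau\theta)$. It remains to show that distant cuts are dropped.

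Let $\xi\in\Xi_k$ be the cut at $y=y_{k-1}$, and put $G=\nabla f(x_k)+\lambda^*g(\xi)=O(\theta)$. For $d\in\{d_k^0,d_k^1\}$, Lemma 2(i) and (1) give

$$\langle G,d\rangle\le\langle\nabla f(x_k),d\rangle-\lambda^*\phi(x_k,\xi)\le-c\theta^2.$$

Both directions lie within $O(\theta^2)$ of the line $T$. Their components along $T$ therefore have the same sign and length at least $c\theta$. So both satisfy the hypothesis on $d$ in Lemma 8.

Let $\xi'\in\Xi_k$ be a cut at $z=x_i+v$, as in the proof of Lemma 6, with $\|z-x_K\|>\eta^2\Delta(x_K)^{1/2}$. Then

$$y-z=m(\bar d+O(\eta\theta))-v,\qquad m=\kappa t_{k-1}+\sum_{l=i}^{k-1}t_l.$$

If $i\le k_0$, then $m\ge c\eta$ and $\|v\|\le C\eta^2\theta$. If $i>k_0$, then $\|v\|\le C\tau\theta$, and the distance from $z$ to $x_K$ forces $m\ge c\eta^2$. In both cases $\|v\|\le Cm\eta\theta$, so $y-z$ is forward.

By Lemma 8, $\xi'$ is binding in neither QP. Hence $\Xi_K\cap Y_1$ consists of cuts at points within $\eta^2\Delta(x_K)^{1/2}$ of $x_K$, as required. □

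**Proof of Proposition 3.** Let $Q(x)=-\frac12\phi_{\xi\xi}(x,\xi(x))$, $Q=Q(x^*)$ and $\ell=\sqrt Q/q$. Differentiating $\phi_\xi(x,\xi(x))=0$ gives

$$g'(\xi(x))=2Q(x)\nabla\xi(x),\qquad S(x)=Q(x)\nabla\xi(x)\nabla\xi(x)^T.$$

Along a run, $|\langle\nabla\xi(x^*),d_k\rangle|\ge c\theta$ and consecutive directions differ by $O(\eta\theta)$. This inner product therefore has constant sign, which we take to be positive. Also $w_k=(1+O(\eta))w_{k-1}$. As before, put $\sigma_k=t_k\sqrt{w_k}$.

Let $k$ be steady. Then $\xi(x_k+d_k)\ge\xi(x_k)+c\theta>\bar\xi_{k-1}$. By concavity in $\xi$, every constraint in $\Xi\cap Y_1$ with index at most $\bar\xi_{k-1}$ holds at $x_k+d_k$. It also holds at $x_k$, and hence at $y_k$. Therefore

$$\bar\xi_k\ge\bar\xi_{k-1}+1/q.\tag{15}$$

All these indices lie within $C\theta$ of $\xi_1^*$, which proves the first claim.

Now let $\beta<1/2$, so that $\kappa>1$. Fix constants $\mu,\mu'$ with $1/(2\kappa-1)<\mu<\mu'<1$. For the points and indices in question,

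$$\Phi(z)-\phi(z,\xi)=(1+O(\theta))\,Q\,(\xi-\xi(z))^2.$$

So a cut at $z$ lies within $(1+O(\theta))/(2q)$ of $\xi(z)$. Put $p_k=\sqrt Q\,\xi(y_k)$.

We first show that the step soon reaches the mesh scale. If $k+1,\dots,k+P$ are steady, then (15) and the identity

$$y_{k+P}-y_k=\sum_{l=k+1}^{k+P}s_l+\kappa s_{k+P}-\kappa s_k$$

give

$$(P-2)\ell\le p_{k+P}-p_k\le(1+C\eta)(P+\kappa)\max_{k<l\le k+P}\sigma_l.$$

Thus some $\sigma_l$ is at least $\mu'\ell$ within a bounded number of iterations of the start of the run.

Next suppose $k$ is steady and $\sigma=\sigma_{k-1}\ge\mu\ell$. By (15), $p_k-p_{k-1}\ge-C\theta\ell$. Since $y_k-y_{k-1}=s_k/\beta-\kappa s_{k-1}$, this gives $\sigma_k/\beta\ge(\kappa-C\eta)\sigma$. Hence $t_k>\beta t_{k-1}$. Both step sizes are powers of $\beta$, so $t_k\ge t_{k-1}$.

Finally, the mesh error in Lemma 3 satisfies

$$|\langle\nabla\Phi(y_{k-1})-g(\bar\xi_{k-1}),d_k\rangle|\le(1+C\theta)\,\ell\sqrt{w_k}.$$

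With $t=t_{k-1}$, relations (2) and (3) therefore give

$$\begin{aligned}D(x_k+td_k)&\ge(1-t)D(x_k)+(2\kappa-1)\sigma^2-\ell\sigma-C\eta(\sigma+\ell)^2\\&\ge(1-t)D(x_k)+c\sigma^2,\end{aligned}$$

$$D(x_k+td_k/\beta)\ge(1-t/\beta)D(x_k)-C\sigma^2.$$

Initially $D\ge-C_0h^2\ge-C\sigma^2$. So $t/\beta$ becomes acceptable after a bounded number of repetitions of $t$. During these repetitions $\sigma_k$ changes only by a factor $1+O(\eta)$. Having started at or above $\mu'\ell$, it stays above $\mu\ell$, and it exceeds $\mu'\ell$ again when the step size increases.

By induction, each power of $\beta$ occurs a bounded number of times in the rest of the run. These powers lie in $[c/q,1]$, so the run has length at most $C\log q$. □
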